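\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, bbm}
\usepackage{enumitem, hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\vol}{\nu_{\mathfrak{g}}}
\newcommand{\tcut}{t_{\mathrm{cut}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
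\DeclareMathOperator{\Unif}{Unif}

\title{A short proof of the uniform ergodicity\\ of geodesic slice sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hasenpflug showed that geodesic slice sampling is uniformly ergodic, with an
explicit rate, if the target density is bounded and compactly supported. We give
a short proof of this theorem. Drawing the randomness of stepping-out and
shrinkage independently of the starting point leads to a formula for their
transition density. The symmetry of this formula yields reversibility, and a
geometric series yields the minorisation. Only textbook Riemannian geometry is
assumed, and the minorisation constant improves by a factor of at least two.
\end{abstract}

\section{Introduction}

A Markov chain Monte Carlo method replaces a draw from a distribution $\pi$ by
the $n$th state of a Markov chain, so one would like to know how large $n$ has to
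be. Uniform ergodicity gives an answer that is valid for every starting point.
For a transition kernel $K$ it means that
\[
  \sup_x d_{\mathrm{tv}}\big(K^n(x,\cdot),\pi\big)\le C\rho^n,
  \qquad n\in\mathbb{N},
\]
with some $C<\infty$ and $\rho<1$.

The geodesic slice sampler of Durmus, Gruffaz, Hasenpflug and Rudolf \cite{DGHR}
targets distributions on Riemannian manifolds by applying Neal's stepping-out and
shrinkage procedures \cite{Neal} along a random geodesic. Hasenpflug
\cite[Theorem~1]{H} proved its uniform ergodicity for bounded densities with
compact support. Most of the work behind that theorem concerns the two
one-dimensional procedures, and it is done in three separate parts. For a finite
stepping-out budget, reversibility is imported from \cite{DGHR}, which rests in
turn on \cite{HTR}. An infinite budget is reached by weak convergence
\cite[Lemmas~8 and~9]{H}. The shrinkage kernel is bounded from below by analysing
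the Markov chain of proposals and arc end points \cite[Lemma~11]{H}.

In this paper one elementary lemma replaces all three parts. The stepping-out
interval is the cell containing the starting point in a random partition of the
line, and the partition does not depend on that point. Shrinkage can be run on a
single i.i.d.\ sequence in the cell, by skipping the points that miss the current
window. Every draw then has the same density, so the transition density from $a$
to $b$ is the expected number of draws for which $b$ lies in the window of $a$,
divided by the length of the cell. This is symmetric in $a$ and $b$, and the
number of draws is at least a geometric waiting time. Finite and infinite budgets
are treated together. We obtain the full theorem with a better constant, without
using any result from \cite{H,DGHR,HTR}.

Several ingredients come from earlier work. Neal's detailed balance argument
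\cite[Section~4.3]{Neal} already rests on the fact that a move and its reverse
can share their interval and their rejected proposals. Lifting reversibility to
the manifold by the Liouville measure follows \cite{DGHR,HHKR}. From \cite{H} we
keep the use of the convex hull of the slice and the passage through Bishop's
inequality to a Doeblin condition; for the sphere, see also \cite{HHKR}. The
level is integrated out by an estimate familiar from the independence sampler
\cite{MT96}, whose relation to slice sampling is studied in \cite{MiraTierney}.
For shrinkage from a fixed initial interval, reversibility and uniform ergodicity
are also proved in \cite{HJCD}. Shifted grids and rejection sampling are standard
devices. Our contribution is to combine them into the density formula
\eqref{eq:k} and to derive from it everything that is needed about the two
procedures.

Section~\ref{S:notation} collects the geometric facts we use.
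Section~\ref{S:main} contains the theorem and its proof. The appendix defines the
two procedures and proves the lemma.

\section{Notation and geometric setting}\label{S:notation}

\paragraph{Basic notation.}
For a Borel set $\sS\subseteq\R$ we write $|\sS|$ for its Lebesgue measure,
$\conv(\sS)$ for its convex hull, and $c-\sS:=\{c-s\mid s\in\sS\}$. The total
variation distance is
$d_{\mathrm{tv}}(\eta,\eta'):=\sup_{\sA}|\eta(\sA)-\eta'(\sA)|$.

\paragraph{Geometric setting.}
Throughout, $(\sM,\mathfrak{g})$ is a connected, complete Riemannian manifold of
dimension $d\ge1$, with Riemannian measure $\vol$ and unit tangent bundle $U\sM$.
The uniform distribution on the unit tangent sphere $U_x\sM$ is $\sigma^{(x)}$,
and $\omega_{d-1}$ is the volume of $\mathbb{S}^{d-1}$, with $\omega_0=2$. The
geodesic with initial data $(x,v)\in U\sM$ is $\gamma_{(x,v)}$. Its cut time
$\tcut(x,v)$ is the supremum of all $\theta$ for which it is minimizing on
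$[0,\theta]$. For $\zeta\in\R$ let $s_\zeta$ solve $s''+\zeta s=0$ with $s(0)=0$
and $s'(0)=1$. We use three classical facts, see
\cite[Chapters~III and~VII]{Chavel} and \cite[Theorem~IV.3.1]{Sakai}.

\begin{enumerate}
\item \textbf{Liouville's theorem:} The measure
$\mu(\dd(x,v)):=\sigma^{(x)}(\dd v)\,\vol(\dd x)$ on $U\sM$ is preserved by the
geodesic flow. It is also preserved by $v\mapsto-v$, and hence by
\[
  F_\theta(x,v):=\big(\gamma_{(x,v)}(\theta),-\gamma_{(x,v)}'(\theta)\big),
  \qquad\theta\in\R.
\]
\item \textbf{Polar coordinates:} For $x\in\sM$ and Borel functions $f\ge0$,
\[
  \int_\sM f\,\dd\vol
  =\omega_{d-1}\int_{U_x\sM}\int_0^{\tcut(x,v)}
   f\big(\gamma_{(x,v)}(\theta)\big)\,\mathcal{J}(x,v,\theta)\,
   \dd\theta\,\sigma^{(x)}(\dd v),
\]
where $\mathcal{J}(x,v,\theta):=\theta^{d-1}|\det(\dd\,\mathrm{Exp}_x)_{\theta v}|$.
If $d=1$, then $\mathcal{J}=1$.
\item \textbf{Bishop's inequality:} Let $d\ge2$ and $0<\theta<\tcut(x,v)$. If
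$\mathrm{Ric}\ge(d-1)\zeta$ on the unit vectors over
$\gamma_{(x,v)}([0,\theta])$, then\footnote{Only the curvature on this segment
matters. Indeed, in differential form the inequality says that
$j:=\mathcal{J}(x,v,\cdot)^{1/(d-1)}$, which is positive on $(0,\theta]$,
satisfies $j''+\zeta j\le0$ there, with $j(0)=0$ and $j'(0)=1$. While
$s_\zeta>0$ we get $(j's_\zeta-js_\zeta')'\le0$ and thus $j/s_\zeta\le1$. In
particular, $s_\zeta$ has no zero in $(0,\theta]$.}
$\mathcal{J}(x,v,\theta)^{1/(d-1)}\le s_\zeta(\theta)$.
\end{enumerate}

\section{Main result}\label{S:main}

Let $p:\sM\to[0,\infty)$ be bounded and lower semicontinuous, and suppose that
the open set $\sW:=\{p>0\}$ is non-empty and relatively compact. Then
$Z:=\int p\,\dd\vol\in(0,\infty)$, and the target distribution is
$\pi(\dd x):=Z^{-1}p(x)\,\vol(\dd x)$. For $(x,v)\in U\sM$ and $t\ge0$ consider
the open sets
\[
  \sL(t):=\{p>t\},\qquad
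  \sL(x,v,t):=\{\theta\in\R\mid p(\gamma_{(x,v)}(\theta))>t\},
\]
and put $\lambda:=\sup_{(x,v)\in U\sM}\diam\sL(x,v,0)\in(0,\infty]$. The sampler
has a step width $w$ and a stepping-out budget $m$.

\begin{assumption}\label{A:hyper}
We have $w\in(0,\infty)$, $m\in\mathbb{N}\cup\{\infty\}$ and
$\Lambda:=\min\{mw,\lambda\}<\infty$.
\end{assumption}

Call $\sS\subseteq\R$ a \emph{slice} if it is open and, in case $m=\infty$,
bounded. By Assumption~\ref{A:hyper}, every $\sL(x,v,t)$ is a slice. Started at a
point $a$ of a slice $\sS$, stepping-out produces an interval $(\ell,r)\ni a$,
whose end points have law $\xi_\sS^{(a)}$. Shrinkage then returns a point of
$\sS\cap(\ell,r)$. Both procedures are defined in Appendix~\ref{S:appendix}.

From $x\in\sW$, the geodesic slice sampler draws $t\sim\Unif(0,p(x))$ and
$v\sim\sigma^{(x)}$ independently, runs the two procedures on $\sL(x,v,t)$ from
$a=0$, and moves to $\gamma_{(x,v)}(\theta)$, where $\theta$ is the returned
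point. We denote its transition kernel on $\sW$ by $K$.

The geometry enters through one constant. Let $\sW_c$ be the union of the
segments $\gamma_{(x,v)}([0,\theta])$ with $0\le\theta<\tcut(x,v)$ and both ends
in $\sW$. These segments are minimizing, so $\theta\le\diam(\sW)$. Thus $\sW_c$
is bounded, hence relatively compact by completeness, and there is $\zeta\in\R$
with $\mathrm{Ric}\ge(d-1)\zeta$ on the unit vectors over $\sW_c$. For any such
$\zeta$ set
\[
  \kappa:=\Big(\max_{0\le u\le\diam(\sW)}s_\zeta(u)\Big)^{d-1}\in(0,\infty),
\]
which is the constant in \cite[(8)]{H}. Bishop's inequality gives
\begin{equation}\label{eq:jacobian}
  \mathcal{J}(x,v,\theta)\le\kappa
  \quad\text{whenever } 0<\theta<\tcut(x,v)
  \text{ and } x,\gamma_{(x,v)}(\theta)\in\sW,
\end{equation}
the case $d=1$ being trivial.

\begin{theorem}\label{T:main}
In this setting, let Assumption~\ref{A:hyper} hold and let $\varepsilon>0$ be
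such that
\begin{equation}\label{eq:cover}
  \xi^{(0)}_{\sL(x,v,t)}
  \big(\{(\ell,r)\mid[0,\tcut(x,v))\cap\sL(x,v,t)\subseteq(\ell,r)\}\big)
  \ge\varepsilon
\end{equation}
for all $x\in\sW$, $v\in U_x\sM$ and $t\in(0,p(x))$. Set
\[
  \delta:=\frac{2\varepsilon}{\Lambda\kappa\omega_{d-1}}\cdot
          \frac{Z}{\|p\|_\infty},
  \qquad
  \rho:=1-\frac{\varepsilon}{\Lambda\kappa\omega_{d-1}}\cdot
          \frac{\sup_{t>0}t\,\vol(\sL(t))}{\|p\|_\infty}.
\]
Then $K$ is reversible with respect to $\pi$, we have $0\le1-\delta\le\rho<1$,
and
\[
  \sup_{x\in\sW}d_{\mathrm{tv}}\big(K^n(x,\cdot),\pi\big)
  \le(1-\delta)^n\le\rho^n,\qquad n\in\mathbb{N}.
\]
\end{theorem}

The bound $\rho^n$ is \cite[Theorem~1]{H}, where $\sW$ is in addition assumed to
be connected. All we need about stepping-out and shrinkage is the following
lemma, proved in Appendix~\ref{S:appendix}.

\begin{lemma}\label{L:density}
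For every slice $\sS$ there is a function $k_\sS:\R^2\to[0,\infty]$, vanishing
outside $\sS\times\sS$, such that the point returned by stepping-out and
shrinkage from $a\in\sS$ has Lebesgue density $k_\sS(a,\cdot)$, and
\begin{enumerate}[label=\textup{(\roman*)}]
\item $k_\sS(a,b)=k_\sS(b,a)=k_{c-\sS}(c-a,c-b)$ for all $a,b,c\in\R$,
\item $\displaystyle k_\sS(a,b)\ge
  \frac{\xi_\sS^{(a)}(\{(\ell,r)\mid\ell<b<r\})}{\min\{mw,\diam(\sS)\}}$
  for all $a,b\in\sS$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Let $\sA,\sB\subseteq\sW$ be Borel sets. Since $0\notin\sL(x,v,t)$ for
$t\ge p(x)$, the lemma gives\footnote{The integrand is jointly measurable,
because the slice enters \eqref{eq:k} only through countably many tests
$p(\gamma_{(x,v)}(u))>t$ at measurably chosen points $u$.} for $x\in\sW$
\begin{equation}\label{eq:K}
  K(x,\sA)=\frac1{p(x)}\int_{U_x\sM}\int_\R\int_0^\infty
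  \one_\sA\big(\gamma_{(x,v)}(\theta)\big)\,k_{\sL(x,v,t)}(0,\theta)\,
  \dd t\,\dd\theta\,\sigma^{(x)}(\dd v).
\end{equation}

\emph{Reversibility.} By \eqref{eq:K}, the quantity
$Z\int_\sB K(x,\sA)\,\pi(\dd x)$ equals
\[
  \int_0^\infty\int_\R\int_{U\sM}
  \one_\sB(x)\,\one_\sA\big(\gamma_{(x,v)}(\theta)\big)\,
  k_{\sL(x,v,t)}(0,\theta)\,\mu(\dd(x,v))\,\dd\theta\,\dd t.
\]
In the inner integral substitute $F_\theta(x,v)$ for $(x,v)$, which preserves
$\mu$. The geodesic becomes $\gamma_{(x,v)}(\theta-\cdot)$, so $x$ and
$\gamma_{(x,v)}(\theta)$ change places and $\sS=\sL(x,v,t)$ becomes $\theta-\sS$.
By (i), $k_{\theta-\sS}(0,\theta)=k_\sS(\theta,0)=k_\sS(0,\theta)$. Hence the
integral is symmetric in $\sA$ and $\sB$. In particular, $\pi K=\pi$.

\emph{Minorisation.} Let $x\in\sW$, $v\in U_x\sM$, $0<\theta<\tcut(x,v)$ and
$y:=\gamma_{(x,v)}(\theta)$. For $0<t<\min\{p(x),p(y)\}$ both $0$ and $\theta$
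lie in $\sL(x,v,t)$, so (ii) and \eqref{eq:cover} give
$k_{\sL(x,v,t)}(0,\theta)\ge\varepsilon/\Lambda$. Therefore
\[
  \frac1{p(x)}\int_0^\infty k_{\sL(x,v,t)}(0,\theta)\,\dd t
  \ge\frac\varepsilon\Lambda\min\Big\{1,\frac{p(y)}{p(x)}\Big\}
  \ge\frac\varepsilon\Lambda\cdot\frac{p(y)}{\|p\|_\infty}.
\]
By (i) with $c=0$, the integrand in \eqref{eq:K} is invariant under
$(v,\theta)\mapsto(-v,-\theta)$, so positive and negative $\theta$ contribute
equally. Using polar coordinates and \eqref{eq:jacobian} in the second step, we
get
\begin{align*}
  K(x,\sA)
  &\ge\frac{2\varepsilon}{\Lambda\|p\|_\infty}
    \int_{U_x\sM}\int_0^{\tcut(x,v)}
    (\one_\sA\,p)\big(\gamma_{(x,v)}(\theta)\big)\,\dd\theta\,\sigma^{(x)}(\dd v)\\
  &\ge\frac{2\varepsilon}{\Lambda\|p\|_\infty\,\kappa\omega_{d-1}}
    \int_\sA p\,\dd\vol
  =\delta\,\pi(\sA).
\end{align*}
Taking $\sA=\sW$ shows $\beta:=1-\delta\ge0$. Moreover $\beta\le\rho<1$, since
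$0<\sup_{t>0}t\,\vol(\sL(t))\le Z$.

\emph{Iteration.} We finish with Doeblin's argument. We claim that
$K^n(x,\cdot)\ge(1-\beta^n)\pi$, which we have just shown for $n=1$. If it holds
for $n$, then $K^n(x,\cdot)=(1-\beta^n)\pi+\eta$ with a measure $\eta\ge0$ of
mass $\beta^n$, and
\[
  K^{n+1}(x,\cdot)=(1-\beta^n)\pi+\eta K
  \ge(1-\beta^n+\delta\beta^n)\pi=(1-\beta^{n+1})\pi.
\]
Thus $\pi(\sA)-K^n(x,\sA)\le\beta^n$ for every $\sA$, and passing to complements
gives $|K^n(x,\sA)-\pi(\sA)|\le\beta^n$.
\end{proof}

The random partition from the appendix also gives the explicit value of
$\varepsilon$ in \cite[Corollary~2]{H}. Let $\Delta$ be the supremum of
$|\conv([0,\tcut(x,v))\cap\sL(x,v,t))\setminus\sL(x,v,t)|$ over all $x,v,t$ as
in \eqref{eq:cover}.

\begin{corollary}\label{C:eps}
Under Assumption~\ref{A:hyper}, inequality \eqref{eq:cover} holds with
\[
  \varepsilon=1-\frac{\diam(\sW)}{mw}-\frac{\Delta}{w}\one_{\{m\ge2\}},
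\]
where $1/\infty:=0$. So Theorem~\ref{T:main} applies whenever this number is
positive.
\end{corollary}

\begin{proof}
Let $\sS=\sL(x,v,t)$ and $\mathsf{E}=\conv([0,\tcut(x,v))\cap\sS)$, so that
$0\in\mathsf{E}$ and $|\mathsf{E}|\le\diam(\sW)$. The cell of $0$ covers
$\mathsf{E}$ unless the random set $\sC(G)$ from \eqref{eq:C} meets $\mathsf{E}$.
On average, the grid $G+mw\mathbb{Z}$ has $|\mathsf{E}|/(mw)$ points in
$\mathsf{E}$, and the grid $G+w\mathbb{Z}$ has at most $\Delta/w$ points in
$\mathsf{E}\setminus\sS$. The first grid is absent if $m=\infty$, and the two
coincide if $m=1$. Markov's inequality gives the claim.
\end{proof}

\begin{remark}[Target distribution]
We always have $\delta\ge2(1-\rho)$, and the ratio can be arbitrarily large. For
$\sM=\R$ and $p(x)=\min\{1,\alpha/x\}$ on $\sW=(0,1)$, with $0<\alpha<1$, one
finds $\sup_{t>0}t\,|\sL(t)|=\alpha$ and $Z=\alpha(1+\log(1/\alpha))$.
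\end{remark}

\begin{example}[Hit-and-run]
Let $\sW\subseteq\sM=\R^d$ be open, bounded and convex, with $p=\one_\sW$ and
$m=\infty$. Then $\Lambda=\diam(\sW)$, and we may take $\varepsilon=1$ and
$\zeta=0$. This gives $\delta=2\vol(\sW)/(\omega_{d-1}\diam(\sW)^d)$, which
restores the factor of two noted as missing in \cite[Example~7]{H}. For $d=1$ we
get $\delta=1$, so the numerical constant in $\delta$ cannot be increased.
\end{example}

\section*{Appendix}
\appendix
\section{The density of stepping-out and shrinkage}\label{S:appendix}

Let $\sS$ be a slice and $a\in\sS$. We first recall the two procedures as they
are used in \cite{DGHR,H}.

\paragraph{Stepping-out.}
Draw $\Upsilon\sim\Unif(0,w)$ and, if $m<\infty$, an independent
$J\sim\Unif(\{1,\dots,m\})$. For $i\ge1$ put $L_i:=a-\Upsilon-(i-1)w$ and
$R_i:=a-\Upsilon+iw$. Let $\ell$ be the first $L_i$ that lies outside $\sS$ or
has index $J$. Let $r$ be the first $R_i$ that lies outside $\sS$ or has index
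$m+1-J$. For $m=\infty$ the conditions on the indices are dropped. The law of
$(\ell,r)$ is $\xi_\sS^{(a)}$.

\paragraph{Shrinkage.}
Glue the ends of $[\ell,r]$ to form a circle, which is the initial \emph{window}.
Propose a uniform point of the window, and return it if it lies in $\sS$.
Otherwise delete it from the window, keep the connected component containing
$a$, and repeat.\footnote{This is the reeled shrinkage kernel of
\cite[Appendix~B]{H}. Up to scaling and end points, our windows are the arcs
$I(\Gamma^{\min}_k,\Gamma^{\max}_k)$ used there. In particular, the first
rejection only cuts the circle open.}

\begin{proof}[Proof of Lemma~\ref{L:density}]
We realise both procedures for all starting points on one probability space.

\emph{The interval.} For $g\in\R$ define the discrete set
\begin{equation}\label{eq:C}
  \sC(g):=\big((g+w\mathbb{Z})\setminus\sS\big)\cup(g+mw\mathbb{Z}),
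\end{equation}
omitting the last set if $m=\infty$. If $m<\infty$, take $h:=mw$ and $g:=L_J$,
so that $R_{m+1-J}=g+mw$. If $m=\infty$, take $h:=w$ and $g:=L_1$. In both cases
the stepping-out rule says precisely that $\ell$ and $r$ are the neighbours of
$a$ in $\sC(g)$. Now $g$ is uniform on $(a-h,a)$, and $\sC(g)$ depends on $g$
only modulo $h$. We may therefore replace $g$ by $G\sim\Unif(0,h)$, whatever $a$
is. The stepping-out interval is then the \emph{cell} $I(a)$, that is, the
component of $\R\setminus\sC(G)$ containing $a$. Note that a fixed point almost
surely does not belong to $\sC(G)$.

\emph{The proposals.} Let $V_1,V_2,\ldots\sim\Unif(0,1)$ be independent of each
other and of $G$. With $I(a)=(\ell,r)$, put $U_n:=\ell+V_n(r-\ell)$. These points
depend on $a$ only through its cell. Use them in turn as proposals, skipping
those outside the current window. By rejection sampling, the next point that is
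not skipped is, given the past, uniform on the window, so this is the shrinkage
procedure. It stops almost surely, because a small interval around $a$ in
$\sS\cap I(a)$ stays in the window until a point is returned, and some $U_n$ hits
that interval.

Let $B_n(a)$ be the window after $U_1,\dots,U_n$ have been processed, with
$B_n(a):=\emptyset$ if one of them was returned. The point $U_{n+1}$ is returned
exactly when it lies in $\sS\cap B_n(a)$, and given $G,V_1,\dots,V_n$ it is
uniform on $I(a)$. Summing over $n$, we see that the returned point has density
\begin{equation}\label{eq:k}
  k_\sS(a,b):=\mathbb{E}\bigg[\frac1{|I(a)|}\sum_{n=0}^\infty
  \one_{\{b\in B_n(a)\}}\bigg],\qquad b\in\sS.
\end{equation}
Outside $\sS\times\sS$ we set $k_\sS:=0$, so it suffices to consider
$a,b\in\sS$.

\emph{Proof of} (i). Suppose that $a,b\notin\sC(G)$ and $b\in B_n(a)$. Then
$I(b)=I(a)$, and $b$ lies in each of $B_0(a)\supseteq\dots\supseteq B_n(a)$. By
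induction, the run from $b$ keeps the same component as the run from $a$ in each
of the first $n$ steps. Hence $B_n(b)=B_n(a)\ni a$. The same holds with $a$ and
$b$ exchanged, so \eqref{eq:k} is symmetric. Next, replacing $\sS,a,G,V_n$ by
$c-\sS,\,c-a,\,c-G,\,1-V_n$ reflects the cell, the proposals and the windows under
$u\mapsto c-u$. It preserves the joint law of $G$ modulo $h$ and $(V_n)_{n\ge1}$.
Hence $k_{c-\sS}(c-a,c-b)=k_\sS(a,b)$.

\emph{Proof of} (ii). The interval $H:=\conv(\sS\cap I(a))$ contains $a$ and
satisfies $0<|H|\le\min\{mw,\diam(\sS)\}$. If $U_1,\dots,U_n$ all miss $H$, then
nothing has been returned and no point of the connected set $H$ has been deleted,
so $H\subseteq B_n(a)$. Since $b\in I(a)$ implies $b\in H$, conditioning on $G$
gives
\[
  k_\sS(a,b)
  \ge\mathbb{E}\bigg[\frac{\one_{\{b\in I(a)\}}}{|I(a)|}
     \sum_{n=0}^\infty\Big(1-\frac{|H|}{|I(a)|}\Big)^{n}\bigg]
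  =\mathbb{E}\bigg[\frac{\one_{\{b\in I(a)\}}}{|H|}\bigg]
  \ge\frac{\mathbb{P}(b\in I(a))}{\min\{mw,\diam(\sS)\}}.\qedhere
\]
\end{proof}

\end{document}
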